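# LIOUVILLE VOLUME AND THE RATE OF FICTITIOUS PLAY ON CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherman's algorithm discretizes a Hamiltonian system, and area convexity keeps its energy from growing. We study how fast the energy can grow when only convexity is assumed. Without a regularizer, this is the question of the rate of fictitious play on a general convex set. We prove three results, stated here up to logarithms and factors depending on $d$ and on the size of the data. (1) For an alternating form of rank $d$ on any finite-dimensional compact convex set, with any bounded convex regularizer, the Euler scheme and Sherman's scheme have gap $O(T^{-2/(3d+2)})$ after $T$ steps. In particular, fictitious play in a zero-sum matrix game of rank $k$ has gap $O(T^{-1/(3k+1)})$, for any number of strategies and any tie-breaking. (2) For a Lipschitz monotone operator on a compact convex set of dimension $d$, Hammond's generalized fictitious play has gap $O(T^{-1/(2d+1)})$. (3) For even $d\ge 6$ and each large $T$, there is a symmetric zero-sum game of rank at most $d$ in which some run of fictitious play has gap $\Omega(T^{-1/(d-4)})$. The worst-case exponent in (1) is thus determined asymptotically within a factor $3/2$. Its exact value remains open.

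## Contents

1. Introduction
2. Hamiltonians and Liouville volume
3. Energy drift without area convexity
4. Monotone operators
5. A slow orbit

## 1. Introduction

Sun [19] interprets Sherman's algorithm [18] as a discretization of a Hamiltonian system whose Hamiltonian is the symplectic conjugate of the regularizer. The rate of convergence then comes from controlling the energy. Three questions arise from that paper. What happens to the energy under the plain Euler discretization, or when the regularizer is not area-convex? What role does Liouville's theorem play, as conjectured there? And what replaces the Hamiltonian when the operator is not alternating? We address all three with one packing argument.

The first question contains a classical problem, because the Euler scheme with no regularizer is Brown's fictitious play [4]. Robinson [16] proved that it converges in zero-sum matrix games, and Shapiro [17] extracted the rate $O(T^{-1/(p+q-2)})$ for $p\times q$ matrices. Karlin [14] conjectured the rate $T^{-1/2}$. Daskalakis and Pan [7] showed that adversarial tie-breaking can slow the rate to $T^{-1/p}$ on the $p\times p$ identity matrix. Wang [20] gave a counterexample that does not rely on ties, and Abernethy, Lazarsfeld and Wibisono [2] obtained arbitrarily slow polynomial rates.

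Much less is known about upper bounds beyond simplices. Robinson's induction discards one pure strategy at a time. On polytopes its exponent is therefore governed by the number of vertices (see [9]), which can be exponential in the dimension, and on curved sets it gives no exponent. Danskin [6] proved convergence for continuous games on compact sets. Hammond [10] extended fictitious play to variational inequalities and conjectured convergence for strongly monotone operators on polytopes. Qualitative convergence can be obtained from the continuous-time dynamics [11, 12], and rates are known under additional assumptions such as strong convexity [9]. We know of no earlier polynomial rate on general convex sets, even for bilinear games.

In Section 2, we set up the Euler scheme with approximate responses, which includes Sherman's algorithm. We also bound the volume of a symplectic polar from below. This uses Liouville's theorem in its linear form: canonical changes of coordinates preserve volume.

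In Section 3, we prove the main result, Theorem 3.8. If the form has rank $d$, and its values and the response errors are at most $1$, then the energy grows by
$$O\big(d^2(\log T)^{2/3}\,T^{1-2/(3d+2)}\big)$$
in $T$ steps. The bound is uniform over compact convex sets and bounded convex regularizers. The proof assigns a symplectic polar to each unit of excess energy, and shows that suitable translates of these polars are disjoint.

In Section 4, we treat Lipschitz monotone operators in dimension $d$, with the rescaled gap in place of the energy. Theorem 4.1 gives the rate $O(d\sqrt{\log T}\,T^{-1/(2d+1)})$ for unit Lipschitz constant and diameter.

Finally, in Section 5, we construct games of rank at most $d$ with gap $\Omega(T^{-1/(d-4)})$, for even $d\geq 6$. The game depends on $T$, and we choose how ties are broken. Measured by the rank of the alternating form, the example of [7] gives an exponent of about $2/d$.

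Several ingredients are borrowed. The Hamiltonian view of fictitious play appears in [15, 1]. Our labels are sums of gradients of logarithmic Laplace transforms, the maps behind the entropic barrier [5], and we estimate them by the homothety argument of [3]. Lemma 2.6 is a geometric uncertainty principle in the spirit of [8]. Nested oscillations that are repeatedly reset also drive the examples in [7, 20].

## 2. Hamiltonians and Liouville volume

2.1. **The symplectic conjugate and its Euler scheme.** Throughout, $V$ is a finite-dimensional real vector space, $\mathcal C\subset V$ is nonempty, compact and convex, and $\phi:\mathcal C\to\mathbb R$ is bounded and convex. For $s\in V^*$ we use the seminorm
$$\|s\|=\max_{z,z'\in\mathcal C}\langle s,z-z'\rangle .$$

**Definition 2.1.** Let $\phi^*(s)=\sup_{z\in\mathcal C}\big(\langle s,z\rangle-\phi(z)\big)$. The *deficit* of $z\in\mathcal C$ at $s$ is
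$$D_s(z)=\phi^*(s)-\langle s,z\rangle+\phi(z).$$

The function $D_s$ is convex and nonnegative. The difference $\phi^*(s)-\phi^*(s')$ lies between the minimum and the maximum of $s-s'$ on $\mathcal C$, so
$$|D_s(z)-D_{s'}(z)|\le\|s-s'\|. \tag{2.2}$$

Let $\omega$ be an alternating bilinear form on $V$, possibly degenerate, and define $J:V\to V^*$ by $\langle Jx,y\rangle=\omega(x,y)$. The self-dual saddle point problem asks for $x\in\mathcal C$ with small
$$\operatorname{gap}(x)=\max_{z\in\mathcal C}\omega(x,z).$$
As in [19], the Hamiltonian is the symplectic conjugate $H(Z)=\phi^*(JZ)$. We study the following scheme.

---
**Algorithm 1** `Approximate_Euler`

**Input:** $\mathcal C,\ \omega,\ \phi$, a tolerance $\delta\ge0$, a horizon $T$
$Z_0\leftarrow0$
**for** $0\le t<T$ **do**
  choose any $z_t\in\mathcal C$ with $D_{JZ_t}(z_t)\le\delta$
  $Z_{t+1}\leftarrow Z_t+z_t$
**end for**
**Return** $Z_T/T$

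---

Since $H(0)=-\inf\phi$, the energy controls the gap:
$$T\operatorname{gap}(Z_T/T)\le H(Z_T)-H(0)+\sup\phi-\inf\phi. \tag{2.3}$$

*Remark 2.4.* The game $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\langle y,Ax\rangle$ corresponds to $\mathcal C=\mathcal X\times\mathcal Y$ and
$$\omega\big((x,y),(x',y')\big)=\langle y',Ax\rangle-\langle y,Ax'\rangle .$$
This form has rank $2\operatorname{rank}A$, and its gap is the duality gap. Simultaneous fictitious play is the case $\phi=0$, $\delta=0$.

Sherman's step is $z_t=\Phi(JZ_t+2J\Phi(JZ_t))$, where $\Phi(s)\in\mathcal C$ has deficit at most $\delta_0$ at $s$. If $|\omega|\le L$ on $\mathcal C\times\mathcal C$, then (2.2) shows that this is an instance of Algorithm 1 with $\delta=\delta_0+4L$.

2.2. **Canonical coordinates and symplectic polars.** In this subsection, $\omega$ is nondegenerate and $\dim V=d=2n$. Linear coordinates are *canonical* if $\omega=\sum_j dq_j\wedge dp_j$. A *canonical ball* is the Euclidean unit ball of some canonical coordinates. A canonical transformation preserves $\omega^n$, so all canonical balls have the same volume. We normalize it to be $1$.

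**Definition 2.5.** The *symplectic polar* of $S\subset V$ is
$$S^\omega=\{w:\ |\omega(x,w)|\le1\text{ for all }x\in S\}.$$

Every canonical ball $\mathbb B$ satisfies $\mathbb B^\omega=\mathbb B$.

**Lemma 2.6.** *Let $S$ be a bounded set spanning $V$, with $|\omega|\le M$ on $S\times S$. Then $S\subset\sqrt{dM}\,\mathbb B$ for some canonical ball $\mathbb B$, and $\operatorname{vol}(S^\omega)\ge(dM)^{-n}$.*

*Proof.* Let $Q$ be the closed convex hull of $S\cup-S$. Then $|\omega|\le M$ on $Q\times Q$. By John's theorem [13], there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset Q\subset\sqrt d\,\mathcal E$. By the normal form of a skew-symmetric matrix, there are coordinates in which $\mathcal E$ is the unit ball and $\omega=\sum_j\mu_j\,dq_j\wedge dp_j$, with $0<\mu_j\le M$.

Multiplying $q_j$ and $p_j$ by $\sqrt{\mu_j}$ gives canonical coordinates whose ball $\mathbb B$ satisfies $\mathcal E\subset\sqrt M\,\mathbb B$. Hence $S\subset\sqrt{dM}\,\mathbb B$ and $S^\omega\supset(dM)^{-1/2}\mathbb B$. □

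## 3. Energy drift without area convexity

3.1. **A monotone label.** In this subsection and the next, we assume only that $\mathcal C$ has affine dimension at most $d$, where $d\ge1$.

The responses $z_t$ can repeat many times while the energy grows, so they do not record the progress of the orbit. We replace them by averages that also take near-optimal responses into account. For $\lambda>0$, let $\mu_{s,\lambda}$ be the probability measure on $\mathcal C$ with density proportional to $e^{-D_s/\lambda}$ with respect to Lebesgue measure on the affine hull. Let $w_\lambda(s)\in\mathcal C$ be its mean.

**Lemma 3.1.** *For $s,s'\in V^*$, the number $B=\langle s'-s,\ w_\lambda(s')-w_\lambda(s)\rangle$ is nonnegative. If $D_s(z)\le\lambda$ and $D_s(z')\le\lambda$, then*
$$|\langle s'-s,z-z'\rangle|\le90d\,\big(B+\sqrt{\lambda B}\big).$$

*Proof.* Write $\mu=\mu_{s,\lambda}$ and $Y(y)=\langle s'-s,\ y-w_\lambda(s)\rangle/\lambda$. Then $\mathbb E_\mu Y=0$, so we can set $b=\mathbb E_\mu Y_+=\mathbb E_\mu Y_-$.

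We first bound $b$ in terms of $B$. The measure $\mu_{s',\lambda}$ is proportional to $e^Y\mu$. The function $\psi(\theta)=\log\mathbb E_\mu e^{\theta Y}$ is convex and vanishes at $0$, so $B/\lambda=\psi'(1)\ge\psi(1)$. By Jensen's inequality,
$$e^{\psi(1)}=\mathbb E_\mu(e^Y-Y)\ge\mathbb E_\mu(e^{Y_+}-Y_+)\ge e^b-b .$$
We have $e^b-b\ge1+b^2/2\ge e^{b^2/3}$ for $b\le1$, and $e^b-b\ge e^{b/2}$ for $b\ge1$. Therefore $B/\lambda\ge\frac13\min(b,b^2)\geq 0$, and
$$\lambda b\le3\big(B+\sqrt{\lambda B}\big). \tag{3.2}$$

Next we bound $Y(z)$ in terms of $b$. Let $\kappa=1/(d+1)$, and let $\nu$ be the image of $\mu$ under $y\mapsto(1-\kappa)y+\kappa z$. Since $D_s$ is convex and nonnegative,
$$D_s\big((1-\kappa)y+\kappa z\big)\le D_s(y)+\kappa\lambda .$$
Hence $d\nu/d\mu\le(1-\kappa)^{-d}e^{\kappa}\le e^2$. Since $Y$ is affine, $\kappa|Y(z)|=|\mathbb E_\nu Y|\le e^2b$. The same holds for $z'$, so
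$$|Y(z)-Y(z')|\le2e^2(d+1)b\le30d\,b .$$
Multiplying by $\lambda$ and applying (3.2) gives the claim. □

We do not know in advance which scale $\lambda$ will matter, so we use all dyadic scales together.

**Definition 3.3.** Given a horizon $T\ge2$, let $K=\lceil\log_2T\rceil+1$. The *label* of $s$ is
$$W(s)=\sum_{k=1}^K w_{2^k}(s)\in K\mathcal C,$$
and we write $B(s,s')=\langle s'-s,\ W(s')-W(s)\rangle$.

The quantity $B(s,s')$ is symmetric, and each scale contributes a nonnegative term to it. Suppose that $1\le\tau\le T$ and $D_s(z),D_s(z')\le2\tau$. Applying Lemma 3.1 at the scale $2^k\in[2\tau,4\tau)$, we obtain
$$|\langle s'-s,z-z'\rangle|\le180d\,\Big(B(s,s')+\sqrt{\tau B(s,s')}\Big). \tag{3.4}$$

3.2. **Times of excess energy.** We now isolate the properties of an orbit that are shared by the bilinear and monotone problems. For $t<u$, let $\bar z_{tu}=\bar z_{ut}$ denote the average of $z_t,\dots,z_{u-1}$.

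**Definition 3.5.** A sequence $(s_t,z_t,G_t)\in V^*\times\mathcal C\times\mathbb R$, $0\le t\le T$, is *admissible* if

(a) $\|s_{t+1}-s_t\|\le1$ for all $t<T$;

(b) $D_{s_t}(z_t)\le1$ for all $t$;

(c) $G_u-G_t\le\langle s_u-s_t,\ z_u-\bar z_{tu}\rangle+1$ for all $t<u$.

For such a sequence, write $W_t=W(s_t)$ and $B_{tu}=B(s_t,s_u)$. Conditions (a) and (c) give $G_{t+1}-G_t\le2$. Conditions (a) and (b), together with (2.2) and convexity, give
$$D_{s_t}(z_u)\le2|t-u|,\qquad D_{s_t}(\bar z_{tu})\le2|t-u|\qquad(t\ne u). \tag{3.6}$$

**Lemma 3.7.** *Let $0<r\le1$ and $\beta=\big(r/(360d)\big)^2$. For every admissible sequence, there is a set $\mathcal T\subset\{0,\dots,T\}$ such that*
$$G_T-G_0\le rT+3|\mathcal T|\qquad\text{and}\qquad B_{tu}\ge\beta|t-u|\quad\text{for all }t,u\in\mathcal T .$$

*Proof.* Put $g_t=G_t-rt$ and $t_0=0$. Let $t_{i+1}$ be the first time after $t_i$ at which $g$ is at least $g_{t_i}+1$, as long as such a time exists. Let $\mathcal T$ be the set of all $t_i$. The increments of $g$ are at most $2$, so $g_{t_{i+1}}\le g_{t_i}+3$. After the last $t_i$, the sequence $g$ stays below $g_{t_i}+1$. This proves the first inequality.

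Let $t<u$ belong to $\mathcal T$, and put $\tau=u-t$. Then $G_u-G_t\ge r\tau+1$. By (c), (3.6) and (3.4),
$$r\tau\le\langle s_u-s_t,\ z_u-\bar z_{tu}\rangle\le180d\,\big(B_{tu}+\sqrt{\tau B_{tu}}\big).$$
If $B_{tu}<\beta\tau$, the right side is less than $360d\sqrt\beta\,\tau=r\tau$, a contradiction. □

3.3. **Packing symplectic polars.** It remains to count the times in $\mathcal T$. For Algorithm 1, we do this with Liouville volume.

**Theorem 3.8.** *There is an absolute constant $C$ with the following property. Suppose that $\omega$ has rank $d\ge2$ and that $|\omega|\le L$ on $\mathcal C\times\mathcal C$. For every bounded convex $\phi$ and every $T\ge2$, every run of Algorithm 1 satisfies*
$$H(Z_T)-H(0)\le C(L+\delta)\,d^2(\log T)^{2/3}\,T^{1-\frac2{3d+2}} .$$
*Consequently,*
$$\operatorname{gap}(Z_T/T)\le\frac{\sup\phi-\inf\phi}{T}+C(L+\delta)\,d^2(\log T)^{2/3}\,T^{-\frac2{3d+2}} .$$

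*Proof.* The second statement follows from the first by (2.3).

We begin with a reduction. Replace $V$ by the span of $\mathcal C$, take the quotient by the kernel of $\omega$ on that span, and replace $\phi$ by its infimum over each fibre. The new $\phi$ is bounded and convex, the energies are unchanged, and the deficits do not increase. The rank may decrease, which only improves the bound. If it becomes zero, the energy is constant. We may therefore assume that $\omega$ is nondegenerate, that $\dim V=d=2n$, and that $\mathcal C$ spans $V$.

Dividing $\omega$ and $\phi$ by $2(L+\delta)$, we may also assume that $|\omega|\le1/2$ on $\mathcal C\times\mathcal C$ and that all responses have deficit at most $1$. Choose one more response $z_T$ with deficit at most $1$ at $JZ_T$.

Set $s_t=JZ_t$ and $G_t=H(Z_t)$. Conditions (a) and (b) of Definition 3.5 hold. For $t<u$,
$$G_u\le\omega(Z_u,z_u)-\phi(z_u)+1\le G_t+\omega(Z_u-Z_t,z_u)+1 .$$
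Since $Z_u-Z_t$ is a multiple of $\bar z_{tu}$, we have $\omega(Z_u-Z_t,\bar z_{tu})=0$. Thus (c) holds as well.

Fix $r\in(0,1]$, and take $\beta$ and $\mathcal T$ from Lemma 3.7. By Lemma 2.6, there is a canonical ball $\mathbb B$ with $\mathcal C\subset\sqrt d\,\mathbb B$. For $t\in\mathcal T$, define
$$S_t=\mathbb B\cup\Big\{\frac{Z_u-Z_t}{B_{tu}}:\ u\in\mathcal T,\ u\ne t\Big\}.$$
The vectors in $S_t$ have length at most $\sqrt d/\beta$, which bounds their symplectic products by $d\beta^{-2}$. The next lemma improves the power of $\beta$.

**Lemma 3.9.** *We have $|\omega|\le M$ on $S_t\times S_t$, where $M=360d\,\beta^{-3/2}$.*

We first deduce the theorem from this lemma. The sets
$$W_t+\tfrac13S_t^\omega,\qquad t\in\mathcal T,$$
are pairwise disjoint. Indeed, suppose that $W_t+w/3=W_u+w'/3$ with $t\ne u$, $w\in S_t^\omega$ and $w'\in S_u^\omega$. Then
$$B_{tu}=\omega(Z_u-Z_t,\ W_u-W_t)=\tfrac13\,\omega(Z_u-Z_t,\ w-w')\le\tfrac23B_{tu},$$
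which contradicts $B_{tu}>0$.

Since $S_t^\omega\subset\mathbb B$, all these sets lie in $2K\sqrt d\,\mathbb B$. By Lemmas 2.6 and 3.9, each has volume at least $(9dM)^{-n}$. Hence
$$|\mathcal T|\le(36K^2d^2M)^n=(Q/r^3)^n,\qquad Q=36\cdot360^4\,K^2d^6 .$$
Take $r=Q^{1/3}T^{-1/(3n+1)}$. If $r\le1$, then $|\mathcal T|\le T^{3n/(3n+1)}\le rT$, so $G_T-G_0\le4rT$ by Lemma 3.7. If $r>1$, the same bound follows from $G_T-G_0\le2T$. Since $Q^{1/3}=O(d^2(\log T)^{2/3})$ and $1/(3n+1)=2/(3d+2)$, this is the required estimate.

*Proof of Lemma 3.9.* If one of the two vectors lies in $\mathbb B$, their product is at most $\sqrt d/\beta\le M$ in absolute value. Otherwise, consider $u,v\in\mathcal T\setminus\{t\}$ with $\tau'=|v-t|\le\tau=|u-t|$. We have $Z_v-Z_t=\pm\tau'\bar z_{tv}$ and $\omega(Z_u-Z_t,\bar z_{tu})=0$, so
$$|\omega(Z_u-Z_t,\ Z_v-Z_t)|=\tau'\,|\langle s_u-s_t,\ \bar z_{tv}-\bar z_{tu}\rangle| .$$
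By (3.6), both averages have deficit at most $2\tau$ at $s_t$. Also $\tau'\le B_{tv}/\beta$ and $\tau\le B_{tu}/\beta$. By (3.4), the last display is therefore at most
$$\frac{B_{tv}}\beta\cdot180d\,\Big(B_{tu}+\frac{B_{tu}}{\sqrt\beta}\Big)\le M\,B_{tu}B_{tv}.\qquad\square$$

This completes the proof of Theorem 3.8. □

**Corollary 3.10.** *Let $A$ be a matrix of any size, with entries in $[-1,1]$ and rank $k\ge1$. Under any tie-breaking, simultaneous or alternating fictitious play in the zero-sum game $A$ has duality gap*
$$O\big(k^2(\log T)^{2/3}\,T^{-1/(3k+1)}\big)$$
*after $T\geq2$ rounds, with an absolute implied constant.*

*Proof.* Use Remark 2.4 with $\phi=0$, $L=2$ and $d=2k$. In alternating play, the second player responds to one additional move, so the deficit is at most $2$. □

*Remark 3.11.* The same bound holds for a bilinear payoff of rank $k$, bounded by $1$ in absolute value, on any two finite-dimensional compact convex sets. For two $k$-dimensional cubes, it replaces the exponent $1/(2^{k+1}-2)$ given by [17] with $1/(3k+1)$. For an extensive-form game with perfect recall, $k$ is the rank of the sequence-form payoff matrix. Theorem 3.8 also shows that Sherman's algorithm converges at a polynomial rate with every bounded convex regularizer, whether or not it is area-convex.

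## 4. Monotone operators

We now drop the assumption that the operator is linear and alternating. Let $F:\mathcal C\to V^*$ be monotone, meaning that $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathcal C$. Define
$$\operatorname{Gap}(x)=\max_{z\in\mathcal C}\langle F(x),x-z\rangle .$$
Hammond's generalized fictitious play [10] is the Frank–Wolfe method with steps $1/(t+1)$.

---
**Algorithm 2** `Generalized_Fictitious_Play`

**Input:** $\mathcal C,\ F$, a point $x_0\in\mathcal C$, a horizon $T$
**for** $0\le t<T$ **do**
  choose any $z_t\in\arg\min_{z\in\mathcal C}\langle F(x_t),z\rangle$
  $x_{t+1}\leftarrow x_t+\frac1{t+1}(z_t-x_t)$
**end for**
**Return** $x_T$

---

The role of the energy will be played by $t\operatorname{Gap}(x_t)$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal C$ have affine dimension at most $d$, where $d\geq1$, and diameter $R$ in some norm. Let $F$ be monotone and $\Lambda$-Lipschitz from this norm to its dual. For $T\ge2$, every run of Algorithm 2 satisfies*
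$$\operatorname{Gap}(x_T)\le C\,\Lambda R^2\,d\sqrt{\log T}\;T^{-\frac1{2d+1}} .$$

*Proof.* If $\Lambda R^2=0$, the gap is zero. Otherwise, rescale $F$ so that $\Lambda R^2=1/2$. Choose a minimizer $z_T$ for $F(x_T)$. We apply Section 3 to the set $\mathcal C'=\operatorname{conv}\{z_0,\dots,z_T\}$ with $\phi=0$, so $\|\cdot\|$ now denotes oscillation on $\mathcal C'$. Put
$$s_t=-tF(x_t),\qquad G_t=t\operatorname{Gap}(x_t)=\langle s_t,\ z_t-x_t\rangle .$$

We check that this sequence is admissible. The deficits are zero, which gives (b). By the optimality of $z_u$, for every $x\in\mathcal C$,
$$\langle F(x),z_u-z_v\rangle\le\langle F(x)-F(x_u),z_u-z_v\rangle\le\tfrac12 .$$
Thus $\|F(x)\|\le1/2$. The step from $x_t$ to $x_{t+1}$ has length at most $R/(t+1)$, so
$$\|s_{t+1}-s_t\|\le\|F(x_{t+1})\|+t\,\|F(x_{t+1})-F(x_t)\|\le1,$$
which is (a).

For (c), let $t<u$ and $\bar z=\bar z_{tu}$. The identity $(u-t)\bar z=ux_u-tx_t$ gives
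$$\bar z-x_u=\frac t{u-t}(x_u-x_t),\qquad\bar z-x_t=\frac u{u-t}(x_u-x_t).$$
Since $G_t\ge\langle s_t,z_u-x_t\rangle$,
$$\begin{aligned}
G_u-G_t&\le\langle s_u-s_t,\ z_u-\bar z\rangle+\langle s_u,\bar z-x_u\rangle-\langle s_t,\bar z-x_t\rangle\\
&=\langle s_u-s_t,\ z_u-\bar z\rangle-\frac{tu}{u-t}\,\langle F(x_u)-F(x_t),\ x_u-x_t\rangle .
\end{aligned}$$
Monotonicity now gives (c).

Fix $r\in(0,1]$, and take $\beta$ and $\mathcal T$ from Lemma 3.7. The sets $W_t+\frac\beta2\mathcal C'$, $t\in\mathcal T$, are pairwise disjoint, since an intersection would give
$$B_{tu}\le\tfrac\beta2\|s_u-s_t\|\le\tfrac\beta2|t-u| .$$
They all lie in $(K+\beta/2)\mathcal C'$. Comparing volumes in the affine hull of this set, we obtain
$$|\mathcal T|\le(3K/\beta)^d=(Q/r^2)^d,\qquad Q=3\cdot360^2\,Kd^2 .$$
Take $r=Q^{1/2}T^{-1/(2d+1)}$. If $r\le1$, then $|\mathcal T|\le rT$ and $G_T\le4rT$. If $r>1$, then $G_T\le2T\le4rT$. Dividing by $T$ proves the theorem. □

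*Remark 4.2.* For a convex-concave function $f$ with Lipschitz gradient, take $F=(\nabla_xf,-\nabla_yf)$. The duality gap is at most $\operatorname{Gap}$, so Theorem 4.1 gives a rate for the saddle point Frank–Wolfe method of [9] with these step sizes. If $F$ is $\mu$-strongly monotone, the distance from $x_T$ to the solution is at most $\sqrt{\operatorname{Gap}(x_T)/\mu}$. This is a quantitative form of Hammond's conjecture for Lipschitz operators.

## 5. A slow orbit

We finish by showing that the exponent in Theorem 3.8 cannot be improved by much.

**Theorem 5.1.** *For every even $d\ge6$ there is $c_d>0$ with the following property. For every sufficiently large $T$, there are a simplex $\mathcal C$, an alternating form of rank at most $d$ with $|\omega|\le1$ on $\mathcal C\times\mathcal C$, and a run of Algorithm 1 with $\phi=0$ and $\delta=0$, such that*
$$\operatorname{gap}(Z_T/T)\ge c_d\,T^{-1/(d-4)} .$$

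This is fictitious play in a symmetric zero-sum matrix game, with both players making the same choices.

5.1. **A chain of oscillators.** The orbit is built from $m=(d-4)/2$ harmonic oscillators, each working like a heat engine. The first gains energy from the error of the Euler step. It then lowers its frequency to zero and passes that energy to the second oscillator. At zero frequency its amplitude can be reset, and the cycle starts again. The second oscillator does the same on a longer time scale, and so on.

Let $N\ge2$ be even, and set
$$P_k=N^{2k-1},\qquad\ell_k=N^{2k}.$$
Fix a smooth $1$-periodic function $\chi$ with values in $[0,1]$, equal to $1$ on $[\frac14,\frac12]$ and to $0$ on $[\frac34,1]$.

For $0\le k\le m$, call a time $t\ge0$ *$k$-active* if the fractional part of $t/\ell_j$ lies in $[\frac14,\frac12)$ for every $j$ with $k<j\le m$. For $k\geq1$, a *$k$-cell* is an interval $[p\ell_k,(p+1)\ell_k)$ with $p$ a nonnegative integer. Each $k$-cell is entirely $k$-active or entirely inactive. The $(k-1)$-active times are exactly the second quarters of the active $k$-cells.

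Define the frequency $b_k(t)=\chi(t/\ell_k)/P_k$ on active $k$-cells, and $b_k(t)=0$ elsewhere. This function is smooth, and
$$b_k'=O\big(1/(P_k\ell_k)\big),\qquad b_k''=O\big(1/(P_k\ell_k^2)\big).$$
Here and below, $O(\cdot)$ hides constants depending only on $\chi$. The notation $O_k(\cdot)$ also allows dependence on $k$, but never on $N$.

Equip $\mathbb C$ with the form $\omega(x,y)=\operatorname{Im}(\bar xy)$. For constants $R_k\ge1$ to be chosen, define $Z_k(t)\in\mathbb C$ at integer times by
$$Z_k(0)=R_kP_k,\qquad z_k(t)=Z_k(t+1)-Z_k(t)=\big(a_k(t)+ib_k(t)\big)Z_k(t).$$
Write $\pi_0=0$ and $\pi_k(t)=\frac12|Z_k(t)|^2b_k'(t)$. The real coefficients $a_k$ are as follows.

- In the second quarter of an active $k$-cell, $a_k(t)=-P_k\,\pi_{k-1}(t)/|Z_k(t)|^2$.
- In the fourth quarter of an active $k$-cell, $a_k$ is the constant greater than $-1$ that returns $|Z_k|$ to $R_kP_k$ at the end of the cell.
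- At all other times, $a_k=0$.

The energy of the $k$-th oscillator is $h_k(t)=\frac12b_k(t)|Z_k(t)|^2$. To realize the velocities as best responses, we must control
$$E_k(u,t)=h_k(u)-h_k(t)-\omega\big(Z_k(u)-Z_k(t),\ z_k(t)\big).$$
Expanding, and omitting the index $k$, gives
$$E(u,t)=\tfrac12b(t)|Z(u)-Z(t)|^2+\tfrac12|Z(u)|^2\big(b(u)-b(t)\big)+a(t)\,\omega\big(Z(t),Z(u)\big). \tag{5.2}$$
We set aside the first term of $E_1$, which will supply the energy gain, and define
$$S_k(u,t)=\sum_{j=1}^kE_j(u,t)-\tfrac12b_1(t)|Z_1(u)-Z_1(t)|^2 .$$

**Lemma 5.3.** *There are constants $R_k$ and $C_k$, independent of $N$, such that the following hold for $1\le k\le m$ and all integers $t,u\ge0$, where $\tau=u-t$.*

(a) *$\frac13R_kP_k\le|Z_k(t)|\le4R_kP_k$ and $a_k(t)=O(1/\ell_k)$.*

(b) *$|\pi_k(t)|\le C_k/N$ and $|S_k(u,t)|\le C_kP_k$.*

(c) *$S_k(u,t)\ge\pi_k(t)\tau-C_k\tau^2/P_{k+1}$.*

*Proof.* We argue by induction, with $C_0=0$. Take $R_k^2$ to be a sufficiently large constant multiple of $1+C_{k-1}$. We omit the index $k$ from $Z,a,b,P,\ell,R$.

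For (a), consider the first three quarters of an active cell. As long as $|Z|\ge RP/3$, we have
$$|a|\le\frac{9C_{k-1}}{R^2\ell}\le\frac1\ell .$$
Also $b^2\le P^{-2}\le1/\ell$. Each step therefore multiplies $|Z|$ by a factor between $1-1/\ell$ and $1+3/(2\ell)$. Over at most $3\ell/4$ steps, the product of these factors stays in $[\frac13,4]$. The fourth quarter undoes this change monotonically, with $a=O(1/\ell)$. On inactive cells $Z$ is constant. This proves (a), and (b) follows from (a) and (5.2).

For (c), note that $P/\ell^2=1/P_{k+1}$. The estimates above give $|Z(u)|^2-|Z(t)|^2=O_k(P^2|\tau|/\ell)$. By Taylor's theorem, the middle term of (5.2) is therefore
$$\tfrac12|Z(u)|^2\big(b(u)-b(t)\big)=\pi_k(t)\tau+O_k(\tau^2/P_{k+1}).$$
It remains to bound from below, by $-O_k(\tau^2/P_{k+1})$, the quantity
$$X=\tfrac12b(t)|Z(u)-Z(t)|^2+a(t)\,\omega\big(Z(t),Z(u)\big)+S_{k-1}(u,t).$$
When $k=1$, only the middle term of $X$ is present. We may assume $\tau\neq0$.

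*Case 1: $k=1$, or $t$ is not $(k-1)$-active.* For each $j<k$ we have $a_j(t)=b_j(t)=0$, so $E_j(u,t)=h_j(u)\ge0$. Thus only the middle term of $X$ can be negative. It vanishes unless $t$ lies in a fourth quarter, where $b(t)=0$. In that case $b=O(|\tau|/(P\ell))$ between $t$ and $u$, so $Z$ turns through an angle $O(\tau^2/(P\ell))$. The middle term is then
$$O_k\Big(\frac1\ell\cdot P^2\cdot\frac{\tau^2}{P\ell}\Big)=O_k(\tau^2/P_{k+1}).$$

In the remaining cases, $k\ge2$ and $t$ is $(k-1)$-active, so $b(t)=1/P$. Let $\sigma>0$ be a small constant depending only on $\chi$.

*Case 2: $|\tau|\ge\sigma P$.* We have $|\omega(Z(t),Z(u))|\le|Z(t)|\,|Z(u)-Z(t)|$. Completing the square, the first two terms of $X$ sum to at least
$$-\tfrac12P\,a(t)^2|Z(t)|^2=-O_k(P_{k-1}).$$
The third is at least $-C_{k-1}P_{k-1}$. This suffices, because $\tau^2/P_{k+1}\ge\sigma^2P_{k-1}$.

*Case 3: $|\tau|<\sigma P$.* Put $q=Z(u)/Z(t)$. Each step between $t$ and $u$ turns $Z$ through the angle $1/P+O(|\tau|/P^2)$, and $|q|=1+O(|\tau|/\ell)$. Hence
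$$\operatorname{Im}q=\tau/P+O(\tau^2/P^2).$$
For small $\sigma$, this gives $|Z(u)-Z(t)|\ge|Z(t)|\,|\operatorname{Im}q|\ge R|\tau|/6$. So the first term of $X$ is at least $R^2\tau^2/(72P)$. By the definition of $a(t)$, the second term is
$$-P\,\pi_{k-1}(t)\operatorname{Im}q=-\pi_{k-1}(t)\tau+O(C_{k-1}\tau^2/P).$$
By induction, the third is at least $\pi_{k-1}(t)\tau-C_{k-1}\tau^2/P$. The terms linear in $\tau$ cancel, and our choice of $R$ gives $X\ge0$. □

5.2. **From the orbit to a game.** We need two more symplectic planes. One absorbs the remaining error in Lemma 5.3(c), and the other allows us to start from zero energy without a regularizer.

*Proof of Theorem 5.1.* Let $\epsilon=C_m/P_{m+1}$. Add a coordinate $Z_{m+1}$ and an energy $h_{m+1}$ as follows. Since $\pi_m$ vanishes in the second quarter of an $m$-cell, we work on the time interval
$$I=[\ell_m/4,\ \ell_m/2],$$
and set
$$Z_{m+1}(t)=t+i\epsilon t(t-1),\qquad h_{m+1}(t)=\epsilon t .$$
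Its velocity is $1+2i\epsilon t$, and direct substitution gives $E_{m+1}(u,t)=\epsilon(u-t)^2$.

Let $Z(t),z(t)\in\mathbb C^{m+1}$ collect all the coordinates, let $\omega$ be the sum of their forms, and put $h=\sum_{k=1}^{m+1}h_k$. For integers $t,u\in I$, define
$$E(u,t)=h(u)-h(t)-\omega\big(Z(u)-Z(t),\ z(t)\big).$$
We have $b_m'=0$ on $I$, so $\pi_m=0$ there. Lemma 5.3 therefore gives $|z(t)|=O_m(1)$ and
$$0\le\tfrac12b_1(t)|Z_1(u)-Z_1(t)|^2\le E(u,t)\le O_m(\ell_m/N). \tag{5.4}$$

In particular, $h(t+1)-h(t)=E(t+1,t)\ge0$ for consecutive times in $I$. If $t$ is $0$-active, then $b_1(t)=1/N$ and $|z_1(t)|\ge1/3$, so this increment is at least $1/(18N)$. There are $4^{-m}\ell_m$ such integers in $[\ell_m/4,\ell_m/2)$. With $\gamma=4^{-m}/(36N)$, the energy thus increases over $I$ by at least $2\gamma\ell_m$.

Put $t_1=\ell_m/2$, and let the integer $t_0\in I$ minimize $h(t)-\gamma t$. Then
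$$h(t)-h(t_0)\ge\gamma(t-t_0)\quad(t_0\le t\le t_1),\qquad h(t_1)-h(t_0)\ge\gamma\ell_m. \tag{5.5}$$
By (5.4), there is a positive integer $T_0=O_m(\ell_m)$ such that $E\le\gamma T_0$ on $I\times I$.

Consider the simplex with vertices $e_*$ and $e_u$, $t_0\le u\le t_1$. Define an alternating form $\hat\omega$ by
$$\hat\omega(e_v,e_u)=\omega\big(z(v),z(u)\big),\qquad\hat\omega(e_*,e_u)=-E(t_0,u)/T_0 .$$
Its entries are $O_m(1)$, and its rank is at most $(2m+2)+2=d$.

We claim that playing $e_*$ for $T_0$ rounds, followed by $e_{t_0},\dots,e_{t_1-1}$, is a run of fictitious play. In the first $T_0$ rounds, $e_*$ has score zero and every other score is nonpositive. Once the vertices up to $e_{t-1}$ have been played, where $t_0\le t\le t_1$, the score of $e_u$ is
$$-E(t_0,u)+\omega\big(Z(t)-Z(t_0),\ z(u)\big)=h(t)-h(t_0)-E(t,u).$$
By (5.4), this is maximal at $u=t$, where it equals $h(t)-h(t_0)$. The score of $e_*$ is
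$$\frac1{T_0}\sum_{v=t_0}^{t-1}E(t_0,v)\le\gamma(t-t_0),$$
which is no larger by (5.5). This proves the claim.

After at most $C'N^{2m}$ rounds, where $C'$ depends only on $m$, the largest score is therefore at least $\gamma\ell_m$. It never decreases in later rounds, because playing a best response leaves that response's own score unchanged. Given a large $T$, choose the largest even $N$ with $C'N^{2m}\le T$, and continue with arbitrary best responses until round $T$. After rescaling $\hat\omega$ so that its entries are at most $1$ in absolute value, the gap is at least a constant multiple of $\gamma\ell_m/T$. This is at least $c_dT^{-1/(2m)}=c_dT^{-1/(d-4)}$. □

*Remark 5.6.* Taking the quotient by the kernel of $\hat\omega$ and setting $F=-J$ turns the example into a run of Algorithm 2 in dimension at most $d$. For the norm with unit ball $\operatorname{conv}(\mathcal C\cup-\mathcal C)$, the quantity $\Lambda R^2$ is at most $4$. For even $d\geq6$, the best exponent that holds uniformly therefore lies in
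$$\Big[\frac2{3d+2},\ \frac1{d-4}\Big]\ \text{ for alternating forms of rank } d,$$
and in
$$\Big[\frac1{2d+1},\ \frac1{d-4}\Big]\ \text{ for Lipschitz monotone operators in dimension } d.$$
We have not determined either exponent exactly.
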